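# Tight Approximation Bounds for Ward's Hierarchical Clustering Using Martingales on Dendrograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward's method builds a dendrogram by repeatedly merging the two clusters whose union increases the $k$-means cost the least. It is a standard tool in statistics and machine learning, yet its worst-case approximation ratio has remained undetermined. The known lower bound is of order $k^{0.58}$, and the known upper bounds require separated or one-dimensional data. In this paper, we prove that the ratio is $\exp(\Theta(\log^{3/2}k))$. The upper bound holds for every sample size, dimension, choice of weights and tie-breaking rule. The lower bound uses distinct unweighted points and holds however ties are broken. More generally, on at most $n$ points with $\log n\ge\log^5k$, the ratio is $k^{\Theta(\min\{\sqrt{\log k},\,\log\log n\})}$. Both bounds rest on reading the dendrogram as a martingale.

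## 1 Introduction

**Ward's method.** Ward's method [15] starts from singletons and merges clusters greedily, replacing two clusters by their total weight and their centroid. A single run gives a clustering for every number of clusters $k$, so nothing has to be refitted when $k$ changes. The same rule, applied to weighted atoms, is used to simplify overfitted mixture models [6]. A merge is never undone, and the basic question is how much worse than the optimal $k$-means solution the $k$-th level can be.

**Related work on approximation guarantees in hierarchical clustering.** Guarantees for all levels of a hierarchy originate with Dasgupta and Long [5]. Complete linkage for the $k$-center and diameter objectives is analyzed in [1, 8]. For $k$-means, specially designed hierarchies are within a constant factor of optimal at every level [11], and $k$-means++ has expected ratio $O(\log k)$ [2]. The parallel complexity of Ward's method in low dimension is studied in [3].

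The closest work is that of Großwendt, Röglin and Schmidt [9]. They prove that Ward's method is a 2-approximation when the optimal clusters are well separated, and an $O(1)$-approximation on the line. They also give instances in $\mathbb R^d$ with $k=2^d$ and ratio $\Omega((3/2)^d)=\Omega(k^{\log_23-1})$. This leaves open whether the ratio is polynomial in $k$, and even whether any function of $k$ alone bounds it.

**Main contributions.** We determine the logarithm of the worst-case ratio up to a constant factor. First, we prove the upper bound $\exp(O(\log^{3/2}k))$. To our knowledge, it is the first guarantee for general Euclidean data that depends only on $k$. Second, we construct instances that match it. Third, we show that the two bounds also match as functions of the sample size.

**Organization.** Section 2 defines the problem. Section 3 states the results, and Section 4 verifies an eight-point configuration on which the lower bound is built. Section 5 discusses limitations. The remaining proofs are in the supplementary material.

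**Notation.** Logarithms are natural, and $[N]=\{1,\dots,N\}$. The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ is reserved for a block norm defined in Appendix C.4. The letter $C$ denotes an absolute constant that may change from line to line. A finite weighted set $A$ has total weight $w_A$ and centroid $\mu_A$. Integrals are weighted sums, and $f_A$ is the weighted mean of a function $f$ on $A$.

## 2 Background

**The dendrogram.** Let $\Omega$ be a finite set of positively weighted points in a Euclidean space. The cost of a partition is $\sum_A\int_A|x-\mu_A|^2$. Merging two parts increases it by
$$\mathsf d(A,B)=\frac{w_Aw_B}{w_A+w_B}|\mu_A-\mu_B|^2 .$$
A *run* of Ward's method starts from singletons and always merges a pair minimizing $\mathsf d$, with ties broken arbitrarily. Let $\mathcal P_m$ be its partition into $m$ clusters and $W_m$ the cost of that partition. The *height* $\mathsf h_m=W_{m-1}-W_m$ is the least dissimilarity within $\mathcal P_m$.

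**Approximation ratio.** Fix $k\ge2$, and let $\mathrm{OPT}$ be the least cost of a partition into $k$ parts. Let $\mathcal R(n,k)$ be the least number such that $W_k\le\mathcal R(n,k)\,\mathrm{OPT}$ for all runs on all sets of at most $n$ points, in all dimensions. Put $\mathcal R(k)=\sup_n\mathcal R(n,k)$.

## 3 Approximation Ratio of Ward's Method

We first relate heights and costs in Section 3.1. These relations give the upper bound in Section 3.2, and Section 3.3 shows that it is attained.

### 3.1 Heights and Costs along the Dendrogram

The first inequality bounds the height by the cost. It follows from Maurey's empirical method [13] and is proved in Appendix C.1.

**Lemma 1.** *For integers $q\ge1$ and $k^q<m\le|\Omega|$, we have $(m-k^q)\,\mathsf h_m\le4W_m/q+6\,\mathrm{OPT}$.*

Apart from the additive term, the cost therefore grows by a factor $k^{O(1/q)}$ while the number of clusters falls from $k^{q+1}$ to $k^q$. The product of these factors diverges. The following reverse inequality, proved in Appendix C.2, allows us to truncate it.

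**Theorem 2.** *There is an absolute constant $C$ such that, with $L_k=\exp(C\sqrt{\log k})$,*
$$W_m\le L_k\,\mathrm{OPT}+k^{L_k}\,\mathsf h_m\qquad\text{for all }2\le m\le|\Omega|.$$

### 3.2 Upper Bound

The two inequalities are combined in Appendix C.3.

**Theorem 3.** *For $k\ge2$ and $n\ge16$, we have $\mathcal R(n,k)\le k^{C\min\{\sqrt{\log k},\,\log\log n\}}$.*

**Consequence for mixing measures.** Let $G$ be a finitely supported probability measure, and let $G^{(k)}$ be the $k$-th level of its dendrogram, as in [6]. Write $\mathcal W_2$ for the Wasserstein distance. We have $\mathcal W_2^2(G,G^{(k)})\le W_k$, and $\mathrm{OPT}\le\mathcal W_2^2(G,G_0)$ for every $G_0$ with at most $k$ atoms. Hence
$$\mathcal W_2(G^{(k)},G_0)\le\exp(C\log^{3/2}k)\,\mathcal W_2(G,G_0),$$
whatever the number of atoms of $G$ and the separation of $G_0$.

### 3.3 Matching Lower Bound

The construction starts from a planar configuration, verified in Section 4.

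**Lemma 4.** *There are eight points $(x,y)$ with $y>0$, with integer weights at least 2, that have the following properties.*

1. *Ward's method has a unique run, and each merge of $A$ and $B$ costs less than $\min\{w_Ay_A^2,w_By_B^2\}$.*
2. *The last merge costs less than $w_\Omega y_\Omega^2$.*
3. *$\int(x-x_\Omega)^2>\int y^2$.*

The first two properties let many copies coexist without interfering, provided their $y$-axes point in different directions. The third says that the common $x$-direction still carries more than half of the variance. Appendix C.4 turns this into the following result.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For all large $k$ and all integers $1\le h\le c_0\sqrt{\log k}$, there is a set of $n>k$ distinct points of equal weight, with $\log n\le2^h\log^4k$, on which every run satisfies $W_k\ge k^{c_0h-4}\,\mathrm{OPT}$.*

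Taking $h=\lfloor\min\{c_0\sqrt{\log k},\frac15\log\log n\}\rfloor$ and using Theorem 3 gives our main result.

**Theorem 6.** *For all large $k$ and all $n$ with $\log n\ge\log^5k$,*
$$\mathcal R(n,k)=k^{\Theta(\min\{\sqrt{\log k},\,\log\log n\})}.$$
*In particular, $\mathcal R(k)=\exp(\Theta(\log^{3/2}k))$.*

## 4 Numerical Verification of Lemma 4

**Numerical details.** The configuration is as follows.

| Point | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Weight | 2 | 7 | 29 | 48 | 44 | 59 | 8 | 3 |
| $x$ | −447 | −225 | −106 | −42 | 20 | 69 | 179 | 385 |
| $y$ | 207 | 137 | 108 | 77 | 77 | 114 | 151 | 179 |

**The run.** A string such as 123 denotes a cluster. Entries are rounded to the nearest integer.

| Merged pair $A,B$ | $\mathsf d(A,B)$ | Second cheapest pair | $\min\{w_Ay_A^2,w_By_B^2\}$ |
|---|---|---|---|
| 1, 2 | 84,286 | 2, 3: 84,595 | 85,698 |
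| 4, 5 | 88,245 | 3, 4: 91,420 | 260,876 |
| 7, 8 | 94,298 | 6, 7: 94,886 | 96,123 |
| 12, 3 | 208,260 | 3, 45: 214,581 | 209,459 |
| 6, 78 | 274,516 | 45, 6: 287,090 | 276,820 |
| 123, 45 | 525,862 | 45, 678: 536,085 | 534,080 |
| 12345, 678 | 1,022,624 | none | 1,025,112 |

This proves the first property. Next, $w_\Omega=200$, $\int x=-21$ and $\int y=20{,}060$. Thus $w_\Omega y_\Omega^2=2{,}012{,}018$, which proves the second. Finally,
$$\int(x-x_\Omega)^2=2{,}164{,}011-\tfrac{441}{200}>2{,}146{,}100=\int y^2.\qquad\square$$

## 5 Conclusion, Limitations and Perspectives

The worst-case ratio of Ward's method is $\exp(\Theta(\log^{3/2}k))$. Greedy merging therefore cannot lose an unbounded factor as the sample grows, although its loss can exceed every polynomial in $k$. We have not determined the constant in the exponent. The hard instances are very large and their dimension grows with $k$, so they say little about typical data. It would be useful to identify conditions weaker than separation that exclude them.

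---

# Supplementary Materials

Appendix A explains the origin of the exponent. Appendix B collects standard facts, and Appendix C contains the proofs.

## A Theoretical Challenges and Technical Contributions

This section is informal. Follow a random data point from the root of the dendrogram to its leaf. Since merging preserves weights and first moments, the centroids along this path form a martingale. A large ratio means that the martingale ends very close to one of $k$ centers.

When there are about $k^q$ clusters, the steps are about $q^{-1/2}$ times the cluster radius. Clusters present at the same time are separated, and this forces the steps to spread over many directions. Quantitatively, their covariance $\Gamma$ satisfies $\operatorname{tr}\sqrt\Gamma\gtrsim\sqrt{\operatorname{tr}\Gamma}\,\log q$. Moving by one radius then reveals about $\log^2q$ nats about the final center, and only $\log k$ nats are available. Hence $\log q\lesssim\sqrt{\log k}$, and the product of the factors $k^{O(1/q)}$ is $k^{O(\sqrt{\log k})}$.

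For the lower bound, the martingale must be able to approach an isolated center. As for a Bessel process of dimension below two, this is possible when the radial variance exceeds the transverse variance. Lemma 4 provides this excess.

## B Recap of Standard Facts

**Fact 7** (see [9, 10]). *We have $\mathsf d(A,B)=\min_v\{w_A|\mu_A-v|^2+w_B|\mu_B-v|^2\}$, and*
$$(w_A+w_B+w_D)\,\mathsf d(A\cup B,D)=(w_A+w_D)\,\mathsf d(A,D)+(w_B+w_D)\,\mathsf d(B,D)-w_D\,\mathsf d(A,B).$$
*Consequently, merge costs never decrease along a run. If $\mathsf d(A,D)$ and $\mathsf d(B,D)$ exceed $\mathsf d(A,B)$, so does $\mathsf d(A\cup B,D)$.*

**Fact 8.** *Let $\varepsilon\in(0,1)$ and $M\ge2$. In dimension $\lceil C\varepsilon^{-2}\log M\rceil$ there are $M$ unit vectors whose pairwise inner products are at most $\varepsilon$ in absolute value. A ball of radius $R$ in a $d$-dimensional normed space contains an $\varepsilon R$-net of size at most $(3/\varepsilon)^d$.*

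These follow from Hoeffding's inequality and from comparing volumes. We call such unit vectors *$\varepsilon$-orthogonal*.

**Fact 9** ([4, 12]). *A Euclidean martingale that starts at zero and has $Q$ increments of norm at most one has sixth moment at most $CQ^3$, in any dimension.*

## C Proofs of Main Results

Fix optimal centers $c_1,\dots,c_k$. For a data point $x$, let $\iota$ be the index of its center, and put $c=c_\iota$ and $z=x-c$. Then $\int|z|^2=\mathrm{OPT}$.

### C.1 Proof of Lemma 1

Let $A\in\mathcal P_m$, and let $v$ be the average of $q$ independent draws of $c$ from $A$. Then $\mathbb E|\mu_A-v|^2=|z_A|^2+\operatorname{Var}_A(c)/q$. Choose an outcome $v_A$ that is no worse than this mean, and put $e_A=w_A|\mu_A-v_A|^2$. Since $\sum_Aw_A\operatorname{Var}_A(c)\le2W_m+2\,\mathrm{OPT}$, we get
$$\sum_Ae_A\le2W_m/q+3\,\mathrm{OPT}.$$
There are at most $k^q$ possible averages. If $v_A=v_B$, then $e_A+e_B\ge\mathsf h_m$ by Fact 7. Thus $e_A\ge\mathsf h_m/2$ for all but at most $k^q$ clusters. $\square$

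### C.2 Proof of Theorem 2

#### C.2.1 Proof Sketch

We charge $W_m$ to a forest of clusters whose weights at least halve in each generation. Clusters whose charge is large relative to their spread are counted by Maurey's method. For the others, we use stopping-time decompositions in the style of [4] to cut the forest into windows where the centroid moves little. In each window, a packing argument bounds the charges by the entropy that the window consumes.

#### C.2.2 Proof Detail

Put $H=\log k+2$. Let $j\ge4$ be a parameter, and set $\eta=j^{-2}$ and $\delta=j^{-4}$.

**Step 1 - Marked clusters.** For $\tau\in2^{\mathbb Z}$, let $\mathcal Q(\tau)$ be the partition obtained by performing those merges leading to $\mathcal P_m$ that cost less than $\tau$. Inside each cluster of $\mathcal Q(2\tau)$, *mark* all clusters of $\mathcal Q(\tau)$ except one of largest weight. For a cluster $A$ marked in this way, put $\tau_A=\tau$ and $\rho_A=\sqrt{\tau/w_A}$.

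The number of marks at $\tau$ equals the number of these merges with cost in $[\tau,2\tau)$. Therefore
$$W_m\le2\sum_A\tau_A,\qquad\tau_A\le\mathsf h_m.\tag{1}$$
For $\tau\le\mathsf h_m$, all dissimilarities within $\mathcal Q(\tau)$ are at least $\tau$. Hence distinct marked clusters satisfy
$$|\mu_A-\mu_B|^2\ge\rho_A^2+\rho_B^2\quad\text{whenever }\tau_A=\tau_B.\tag{2}$$

The *nodes* are the marked clusters together with the clusters of $\mathcal P_m$, which are the *roots*. They form a forest under inclusion. A node strictly containing a marked $A$ contains the cluster of $\mathcal Q(2\tau_A)$ around $A$. So every child has at most half the weight of its parent.

**Step 2 - Scales.** For a data point, let $\bar\mu$ be the centroid of its root, and define
$$g=|c-\bar\mu|,\qquad f=g+8|z|/\delta .$$
Discard the roots on which $f$ vanishes, since they contain no marks. Let $\lambda_A$ be the least power of two that is at least $((f^{3/2})_V)^{2/3}$ for every node $V\supseteq A$. Call $S$ a *top* if it is a root or if $\lambda_S$ exceeds the value at its parent.

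Tops with the same value $\lambda$ are disjoint. Each satisfies $(f^{3/2})_S>(\lambda/2)^{3/2}$, and hence
$$\lambda^2w_S\le C\lambda^{1/2}\int_Sf^{3/2}\,\mathbf 1\{f>\lambda/4\}.$$
Summing over $S$ and over dyadic $\lambda$ gives
$$\sum_{S\text{ top}}\lambda_S^2w_S\le C\int f^2\le C(W_m+j^8\,\mathrm{OPT}).\tag{3}$$
Call a marked node *large* if $\rho_A>\delta\lambda_A$, and *small* otherwise.

**Step 3 - Large nodes.** Let $A$ be large and write $\lambda=\lambda_A$. Then $|z_A|\le\delta\lambda/8$ and $(g^{3/2})_A\le\lambda^{3/2}$. Let $v$ be the average of $s=\lceil(24/\delta)^3\rceil$ independent draws of $c$ from $A$. Truncating $c-\bar\mu$ at norm $R=\lambda s^{2/3}$ gives
$$\mathbb E|v-c_A|\le(R^{1/2}\lambda^{3/2}/s)^{1/2}+2\lambda^{3/2}R^{-1/2}=3\lambda s^{-1/3}\le\delta\lambda/8 .$$
So $\mu_A$ is within $\rho_A/4$ of one of $k^s$ fixed points. By (2), two nodes with the same $\tau_A$ cannot use the same point. Thus
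$$\sum_{A\text{ large}}\tau_A\le2k^s\,\mathsf h_m.\tag{4}$$

**Step 4 - Entropy and windows.** Fix a top $S$. Call a node $A\subseteq S$ *live* if $\lambda_A=\lambda_S$. Define partitions of $S$ as follows. Let $\mathcal F_0=\{S\}$. Obtain $\mathcal F_{l+1}$ by splitting each live node at depth $l$ below $S$ into its children and the remainder.

Let $Z_l$ be the conditional mean of $z$ given $\mathcal F_l$, and let $v_S=\sum_l\int_S|Z_l-Z_{l-1}|^2$. Every node is live for exactly one top, and the increments created by different nodes are orthogonal. Hence
$$\sum_{S\text{ top}}v_S\le\mathrm{OPT}.\tag{5}$$

Rescale so that $\lambda_S=w_S=1$. Let $e_i$ be the unit vector along $c_i-\bar\mu$, or zero if $c_i=\bar\mu$. Define the martingales
$$a_{l,i}=\mathbb E[g\mathbf 1\{\iota=i\}\mid\mathcal F_l],\qquad X_l=\sum_ia_{l,i}e_i .$$
A node in a subscript denotes the value of a process at that node. At a live node, $\mu_A=\bar\mu+X_A+Z_A$ and $\sum_ia_{A,i}\le1$.

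Let $\Psi(a)=\sum_ia_i\log a_i$. Jensen's inequality gives $\mathbb E\Psi(a_l)\le\mathbb E[g\log g]\le\mathbb Eg^{3/2}\le1$, while $\Psi(a_0)\ge-\log k-1$. So the total expected increase of $\Psi$ is at most $H$.

The expected increase of $\Psi$ from a value $a$ to a later value $a'$ is the expectation of
$$\mathrm{Br}(a',a)=\sum_i\big(a_i'\log(a_i'/a_i)-a_i'+a_i\big).$$
For every real $t$, the $i$-th summand is at least $t(a_i'-a_i)-a_i(e^t-1-t)$. Taking $t=\langle\theta,e_i\rangle$ with $|\theta|\le1$ yields
$$\mathrm{Br}(a',a)\ge\Big\langle\theta,\sum_i(a_i'-a_i)e_i\Big\rangle-\sum_ia_i\langle\theta,e_i\rangle^2.\tag{6}$$

Write $\Delta_l=X_l-X_{l-1}$. Apply (6) with $\theta$ parallel to $\Delta_l$ and of length $\frac12\min\{|\Delta_l|,\eta\}$. This gives $\mathbb E\sum_l|\Delta_l|\min\{|\Delta_l|,\eta\}\le4H$.

Let $\Delta_l'$ be $\Delta_l\mathbf 1\{|\Delta_l|\le\eta\}$ minus its conditional mean given $\mathcal F_{l-1}$, and let $\Delta_l''=\Delta_l-\Delta_l'$. Then
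$$|\Delta_l'|\le2\eta,\qquad\mathbb E\sum_l|\Delta_l'|^2\le4H,\qquad\mathbb E\sum_l|\Delta_l''|\le8H/\eta.\tag{7}$$
For every positive semidefinite $B$, conditionally on $\mathcal F_{l-1}$,
$$\mathbb E\langle B\Delta_l',\Delta_l\rangle=\mathbb E\big[\langle B\Delta_l,\Delta_l\rangle\mathbf 1\{|\Delta_l|\le\eta\}\big]\ge\mathbb E\langle B\Delta_l',\Delta_l'\rangle.\tag{8}$$

Let $X'_l=\sum_{i\le l}\Delta'_i$. Start a *window* at $S$. Along each path, a window started at $T$ ends at the first atom that is not live or has $|X'-X'_T|>\eta$. If that atom is live, it starts a new window and belongs to the new one. The windows partition the live nodes.

Let $D_T$ be the displacement of $X'$ during the window started at $T$, and let $I_T$ be the expected increase of $\Psi$ during it, given $T$. Every window other than the first follows a displacement larger than $\eta$. Therefore
$$|D_T|\le3\eta,\qquad\sum_Tw_TI_T\le H,\qquad\sum_Tw_T\le1+4H/\eta^2.\tag{9}$$

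**Step 5 - Packing inside a window.** Fix $T$, condition on it, and stop all processes at the end of its window. Let $\Gamma=\mathbb E_TD_TD_T^\top$ have eigenvalues $\gamma_i$. For $u\ge0$, put
$$B_u=(I+u^2\Gamma)^{-1/2},\qquad\varphi(u)=\log\det(I+u^2\Gamma),\qquad\psi(u)=\operatorname{tr}(B_u^2\Gamma).$$
Let $n_T=\delta^2+\mathbb E_T\sum_l(|Z_l-Z_{l-1}|^2+\delta|\Delta_l''|)$. Let $w_T\chi_T$ be the sum of $\tau_A$ over the small nodes of the window. We claim that, for an absolute constant $C_1$,
$$\chi_T\le C_1(1+\varphi(u))(\psi(u)+n_T)\qquad\text{for all }u\ge0.\tag{10}$$

First, an $r$-separated subset of $\{v:|B_uv|\le r/4\}$ has at most $e^{\varphi(u)}$ points. To see this, project onto the span of the eigenvectors with $u^2\gamma_i>1$. The discarded components have norm at most $r\sqrt2/4$, so the projections are $r/\sqrt2$-separated. They lie in an ellipsoid with semiaxes $\frac r4\sqrt{1+u^2\gamma_i}\ge r/(2\sqrt2)$. The open balls of radius $r/(2\sqrt2)$ around them are disjoint and lie in twice this ellipsoid. So their number is at most
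$$\prod_{u^2\gamma_i>1}\sqrt{2(1+u^2\gamma_i)}\le e^{\varphi(u)}.$$

Put $y=B_u(X+Z)$. Group the marked nodes of the window by the value of $\tau_A$ and by $\rho_A\in[r,2r)$, where $r=R,R/2,\dots$. If $w_A\le\omega$, then $\tau_A\le4\omega r^2$. By (2) and two geometric sums, for every point $y_0$ and all $\omega,R>0$,
$$\sum\{\tau_A:\ |y_A-y_0|\le\rho_A/8,\ w_A\le\omega,\ \rho_A\le R\}\le11e^{\varphi(u)}\omega R^2.\tag{11}$$

Write $y=Y+U$ with $Y=B_u(X'+Z)$. The increments of these two martingales satisfy
$$\mathcal E:=\delta^2+\mathbb E_T\sum(|\Delta Y|^2+\delta|\Delta U|)\le2(\psi(u)+n_T).$$
Let $p=\lceil\varphi(u)/\log2\rceil+1$, and let $A^{(i)}$ denote the $i$-th ancestor of $A$. Split the small nodes of the window into three classes.

*Case 1: $A$ is fewer than $p$ generations below $T$.* These nodes contribute at most $p\delta^2w_T$.

*Case 2: $|y_A-y_{A^{(p)}}|>\rho_A/16$.* Since $\rho_A\le\delta$,
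$$\rho_A^2\le C\big(|Y_A-Y_{A^{(p)}}|^2+\delta|U_A-U_{A^{(p)}}|\big).$$
Nodes of one generation are disjoint. Use orthogonality of increments for $Y$ and the triangle inequality for $U$. Each increment is counted for at most $p$ generations, so these nodes contribute at most $Cp\,w_T\mathcal E$.

*Case 3: all other nodes.* Let $i\ge p$ be least such that $A^{(i)}=T$ or
$$|y_{A^{(i)}}-y_{A^{(i+1)}}|>2^{-(i-p)/4}\rho_A/128 .$$
Put $V=A^{(i)}$. Since $\sum_{l\ge0}2^{-l/4}<8$, we have $|y_A-y_V|\le\rho_A/8$. Also $w_A\le2^{-i}w_V$ and $\rho_A\le2^{(i-p)/4}R_V$, where $R_T=\delta$ and $R_V=\min\{\delta,128|y_V-y_{V^{(1)}}|\}$ for $V\ne T$.

By (11), the nodes with given $(V,i)$ contribute at most $11\cdot2^{-(i-p)/2}w_VR_V^2$. For $V\ne T$ we have $R_V^2\le C(|\Delta Y|^2+\delta|\Delta U|)$, with the increments leading to $V$. Summing over $i$ and $V$ gives at most $Cw_T\mathcal E$. This proves (10).

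**Step 6 - From packing to entropy.** Put $\chi=\chi_T/C_1$, and suppose that $\chi>2jn_T$. Let $u_*=j/\sqrt\chi$. We claim that $1+\varphi(u)\ge u\sqrt\chi$ for $u\le u_*$.

If this failed at $u$, then $1+\varphi<j$ on $[0,u]$, and (10) would give $(1+\varphi)\psi\ge\chi/2$ there. Since $\varphi'(t)=2t\psi(t)$, integration would give $(1+\varphi(u))^2\ge u^2\chi$, a contradiction.

Thus $\varphi(u)\ge u\sqrt\chi/2$ on $[2/\sqrt\chi,u_*]$. Integrating by parts,
$$\int_0^{u_*}\psi(u)\,du\ge\int_0^{u_*}\frac{\varphi(u)}{2u^2}\,du\ge4\beta,\qquad\text{where }\beta=\frac{\sqrt\chi\,\log(j/2)}{16}.$$
The left side equals $\sum_i\sqrt{\gamma_i}\arctan(u_*\sqrt{\gamma_i})$. Since $\arctan t\le2t/\sqrt{1+t^2}$, we obtain $u_*\operatorname{tr}(B_{u_*}\Gamma)\ge2\beta$.

Apply (6) to the whole window with $\theta=\beta u_*B_{u_*}D_T$. By (9), $|\theta|\le3\eta j\log(j/2)/16\le1$. Moreover, $\mathbb E_T\theta\theta^\top\preceq\beta^2I$. With (8), this gives
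$$I_T\ge\beta u_*\operatorname{tr}(B_{u_*}\Gamma)-\beta^2\ge\beta^2 .$$
Hence, whether or not $\chi>2jn_T$,
$$\chi_T\le C\big(jn_T+I_T/\log^2j\big).$$

**Step 7 - Summation.** By (7) and (9), $\sum_Tw_Tn_T\le v_S+13H/j^2$. Undoing the rescaling, the small live nodes of $S$ have total charge at most
$$C\big(jv_S+H\lambda_S^2w_S/\log^2j\big).$$
Now (1), (3), (4) and (5) give
$$W_m\le4k^s\,\mathsf h_m+Cj\,\mathrm{OPT}+\frac{CH}{\log^2j}\,(W_m+j^8\,\mathrm{OPT}).$$
Choose $\log j$ to be a large enough multiple of $\sqrt H$ that the last coefficient is at most $1/2$. Then $W_m\le8k^s\mathsf h_m+Cj^8\,\mathrm{OPT}$, with $s\le Cj^{12}$. $\square$

### C.3 Proof of Theorem 3

Let $M=\lceil k^{L_k}\rceil$ and $m_1=\min\{|\Omega|,k+8M\}$. If $m_1=|\Omega|$, then $W_{m_1}=0$. Otherwise, Lemma 1 with $q=1$ gives $M\mathsf h_{m_1}\le W_{m_1}/2+\mathrm{OPT}$. In both cases, Theorem 2 shows that $W_{m_1}\le(2L_k+2)\,\mathrm{OPT}$.

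Let $q(m)=\max\{1,\lfloor\log_k(m/2)\rfloor\}$ and $q_*=q(m_1)$. Then $q_*\le\min\{\log_2n,L_k+4\}$. Put $\Phi_m=W_m+2q_*\mathrm{OPT}$. For $k<m\le m_1$, Lemma 1 gives
$$\Phi_{m-1}\le\Phi_m\Big(1+\frac4{q(m)(m-k^{q(m)})}\Big).$$
The logarithm of the product of these factors is at most
$$\sum_{k<m<2k}\frac4{m-k}+\sum_{q=1}^{q_*}\ \sum_{2k^q\le m<2k^{q+1}}\frac8{qm}\le C(1+\log q_*)\log k .$$
Since $\Phi_{m_1}\le CL_k\mathrm{OPT}\le k^C\mathrm{OPT}$, the theorem follows. $\square$

### C.4 Proof of Theorem 5

#### C.4.1 Proof Sketch

We start from $k+1$ points and repeatedly replace each point by a cloud that Ward's method merges back to it. This keeps $W_k$ large. Each cloud is a branching walk built from Lemma 4, with extra coordinates, called labels, that keep its branches separated. The walks are steered so that each round reduces a bound on the mean squared distance to $k$ fixed centers by a constant factor. We can perform order $h\log k$ rounds.

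#### C.4.2 Proof Detail

Notation from Appendix C.2 is no longer in force.

**Step 1 - Combining runs.** A *cluster of* a weighted set $S$ is a subset that occurs in some run on $S$. The *height* of $S$ is the largest merge cost in any run. For a cluster $A\ne S$, define its *radius* $\rho(A)$ so that $w_A\rho(A)^2$ is the largest cost at which $A$ is merged in any run.

**Lemma 10.** *Let $S_1,\dots,S_r$ be weighted sets of height at most $\tau$, and put $\rho(S_i)^2=\tau/w_{S_i}$. Suppose that*
$$|\mu_A-\mu_B|^2>\rho(A)^2+\rho(B)^2\tag{12}$$
*whenever $A$ and $B$ are clusters of two different sets $S_i$. Then every run on the union first completes a run on each $S_i$, and then continues as a run on their weighted centroids.*

*Proof.* Suppose that all merges so far are internal and that some $S_i$ is incomplete. Let $\tau'\le\tau$ be the cost of the cheapest available internal merge. By Fact 7, every current cluster has $w_A\rho(A)^2\ge\tau'$. By (12), clusters from different sets then have $\mathsf d(A,B)>\tau'$. So the next merge is internal. $\square$

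**Step 2 - A cell.**

**Lemma 11.** *There are absolute constants $N,M\in\mathbb N$, $0<\sigma\le1\le\bar y$ and $\alpha>\beta>0$, and triples $(x_s,\epsilon_s,y_s)\in\mathbb R\times\{\pm1\}\times\mathbb R^{N-1}$ for $s\in[M]$, with the following properties.*

1. *For uniform $s$, all three entries have mean zero, $\mathbb Ex_s^2=\alpha^2$ and $\mathbb E|y_s|^2=\beta^2$.*
2. *We have $\sigma\le|y_s|\le\bar y$, and $|y_s-y_{s'}|\ge\sigma$ for $s\ne s'$.*
3. *Let $g$ be any vector with $|g|^2\le1/N$. Give the points $(x_s,\epsilon_sg,y_s)$ equal weights with sum $w$. This set has height at most $w\sigma^2/8$, and its proper clusters satisfy $\rho(A)^2\le|y_A|^2+\sigma^2/8$.*

*Proof.* In Lemma 4, replace each point of weight $i$ by $i$ unit-weight points on a very short vertical segment with the same centroid. Choose them so that all 200 vertical coordinates are distinct. By Lemma 10, the segments are merged first, and the strict inequalities of Lemma 4 persist.

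Translate horizontally and rescale so that the centroid is $(0,1)$. Every proper cluster has $\rho(A)<y_A$, and the height is less than the total weight. Let $\alpha^2>\beta^2$ be the mean squares of the two coordinates. Let $\bar y$ be the largest vertical coordinate, and let $\sigma$ be the minimum of the vertical coordinates and their gaps.

Take an even $N\ge32/\sigma^2$ and unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^{N-1}$ with pairwise inner products $-1/(N-1)$. Assign the sign $+$ to half of them and $-$ to the others. Form $N$ isometric copies of the planar set by $(x,y)\mapsto(x,\pm g,y\xi_i)$, so that $M=200N$. The first two properties follow.

Clusters of different copies have squared distance at least $|y_A|^2+|y_B|^2$. So Lemma 10 applies to the copies, and it remains to examine their centroids $(0,\pm g,\xi_i)$.

If $g=0$, any two disjoint unions of centroids have dissimilarity $w/(N-1)$. A proper union $A$ of $i$ centroids has
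$$\rho(A)^2=\frac N{(N-1)i}=|y_A|^2+\frac1{N-1}.$$
If $g\ne0$, the two halves are completed first. Only the last merge changes, and its cost increases by $w|g|^2$. In both cases the height is at most $4w/N$, and $\rho(A)^2\le|y_A|^2+4/N$. $\square$

**Step 3 - A branching walk.** We now iterate the cell. The labels form a Euclidean analogue of a tree code [14], assembled from block codes at dyadic scales. A *rule* assigns to each word $s_{<i}=(s_1,\dots,s_{i-1})$ over $[M]$ a vector $g(s_{<i})$ of squared norm at most $1/N$. Put $C_2=\bar y+1$.

**Lemma 12.** *For every $Q\ge1$ there is a label map $\Lambda=\bigoplus_{0\le\nu\le\log_2Q}\Lambda^{(\nu)}$ on $[M]^Q$ with the following properties.*

1. *For a uniform word, $\Lambda$ is a sum of $Q$ martingale increments of norms $|y_{s_i}|$. The component $\Lambda^{(\nu)}$ lies in dimension at most $C2^\nu$, and $\mathbb E|\Lambda^{(\nu)}|^2\le CQ2^{-\nu}$.*
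2. *For every rule, give the points*
$$\Big(\sum_ix_{s_i},\ \sum_i\epsilon_{s_i}g(s_{<i}),\ \Lambda(s)\Big)$$
*equal weights with sum $w$. They have centroid zero, pairwise distances at least $\sigma/2$, height at most $w$, and cluster radii at most $C_2$.*

*Proof.* Fix $\varepsilon=\sigma^2/(4\bar y^2)$ and a power of two $P$ with $(P/2-1)\sigma^2\ge2\bar y^2+\sigma^2$. For each $\nu$, assign $\varepsilon$-orthogonal unit vectors to the words of length at most $P2^\nu$. By Fact 8, this needs dimension $d_\nu\le C2^\nu$.

Let $2^{\nu(i)}$ be the largest power of two dividing $i$. Let $u_i$ be the vector of level $\nu(i)$ assigned to the last $P2^{\nu(i)}$ symbols of $s_{<i}$, or to all of them if there are fewer.

Call $i$ and $i'$ equivalent if $i\equiv i'\pmod{P2^{\nu(i)}}$. This forces $\nu(i)=\nu(i')$, and there are $P/2$ classes at each level. Give each class its own orthogonal copy of $\mathbb R^{N-1}\otimes\mathbb R^{d_\nu}$. Define $\Lambda(s)=\sum_iy_{s_i}\otimes u_i$, with each term placed in the space of its class. At most $Q2^{-\nu}$ indices have level $\nu$, so the first property holds.

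For the second, we use induction on the length of the words. Passing from length $l$ to $l+1$ replaces each point by an isometric copy of the cell. Let $A$ and $B$ be clusters of the cells attached to distinct words of length $l$, possibly the entire cells. We claim that
$$|\mu_A-\mu_B|^2\ge|y_A|^2+|y_B|^2+\sigma^2/2.\tag{13}$$

Let $l_0$ be the first position where the words differ, and put $j=l+1-l_0$. Call $i\in[l_0,l+1]$ *clean* if $P2^{\nu(i)}>j$. A clean index is equivalent to no other index in this interval, and the terms before $l_0$ cancel. So the clean indices make separate orthogonal contributions to $\mu_A-\mu_B$. For a clean $i>l_0$, the two vectors $u_i$ encode position $l_0$, so they are $\varepsilon$-orthogonal.

- If $j<P$, every index is clean. Index $l_0$ contributes at least $\sigma^2$ to the squared distance. Index $l+1$ contributes at least $|y_A|^2+|y_B|^2-\sigma^2/2$.
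- If $j\ge P$, take a power of two in $(j/P,2j/P]$. Its multiples are clean, and at least $P/2-1$ of them lie in $(l_0,l]$. Each contributes at least $\sigma^2$.

This proves (13). Lemma 10 now applies, with $\tau$ equal to $\sigma^2/8$ times the weight of a cell. The bounds on height and radii follow from Lemma 11. The same calculation with $l=Q$ and $y_A=y_B=0$ gives the separation of the points. $\square$

**Step 4 - One round.** A *block space* is an orthogonal sum of copies of $\mathbb R^b$. Its block norm $\|v\|\ge|v|$ is the sum of the Euclidean norms of the blocks of $v$. Covering each block separately is a standard way to obtain large polytopes with few vertices; compare [7].

In a round, we add new blocks to the space. Each point $p$ receives a scale $r_p$ and one of two modes.

- In the *radial mode*, $e_p$ is a chosen unit vector of the old space, and the rule is zero.
- In the *rounding mode*, $e_p$ is a reserved unit vector of the first new block, and the rule takes values in the old space.

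**Lemma 13.** *For each $\zeta\in(0,1)$ there is $\kappa\in(0,1)$ such that the following holds. Let $b,Q\ge1/\kappa$ with $\log^2Q\le\kappa b$. Let $\Omega$ consist of $m$ points of equal weight, with $\log m\le\kappa bQ$ and pairwise distances at least $e^{-Q/100}$. Let all scales lie in $[e^{-Q/100},e^{Q/100}]$.*

*Using at most $CQ$ new blocks, one can replace each $p$ by a cloud of $(2M)^Q$ points of equal weight, so that every run first merges the clouds back to $\Omega$. The new points have pairwise distances at least $\sigma\min_pr_p/(2\sqrt Q)$. A uniform point of the cloud of $p$ has the form*
$$p'=p+r_p(Xe_p+G+Y+Y'),\qquad X=\frac1{\sqrt Q}\sum_ix_{s_i},\qquad G=\frac1{\sqrt Q}\sum_i\epsilon_{s_i}g(s_{<i}).$$
*Here $Y\perp e_p$ lies in the first new block, and $Y'$ lies in the other new blocks. Moreover, $|p'-p|\le Cr_p\sqrt Q$, and*
$$\mathbb E|Y+Y'|^2\le\beta^2+\zeta^2,\quad\mathbb E\|Y'\|^2\le\zeta^2,\quad|Y'|\ge Q^{-1/2},\quad\mathbb EX^6+\mathbb E|Y+Y'|^6\le C.\tag{14}$$
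*The constants $C$ do not depend on $\zeta$.*

*Proof.* Let $\gamma=\sqrt{9/8}$ and $a_l=a_l(p)=C_2r_pQ^{-1/2}\gamma^{l-Q}$ for $l\in[Q]$. Grow a complete binary tree of depth $Q$ from $p$. The children at depth $l$ are displaced from their parent by $\pm a_lu$, where every internal vertex of every tree has its own unit vector $u$. Choose these vectors $10^{-5}$-orthogonal, in a new space of dimension $C(\log m+Q)$. Call the displacement of a vertex from $p$ its *tag*.

A tag, or a difference of two tags, is a combination $\sum t_iu_i$ of distinct vectors with $\sum|t_i|\le\frac{2\gamma}{\gamma-1}\max|t_i|\le35\max|t_i|$. Hence
$$\Big|\sum t_iu_i\Big|^2\ge0.9\sum t_i^2.\tag{15}$$
At each leaf, attach the set of Lemma 12, scaled by $r_p/\sqrt Q$. Its first coordinate points along $e_p$, and its labels lie in a further new space. This defines the cloud.

*Runs on one cloud.* Siblings at depth $l$ have squared distance $4a_l^2$. By (15), any other two vertices at that depth have squared distance at least
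$$0.9\min\{2+\tfrac{32}9,\ 2(1+\tfrac89+\tfrac{64}{81})\}\,a_l^2>4a_l^2 .$$
The attached sets have radii at most $a_Q$, so Lemma 10 shows that they are merged first. By Fact 7, the binary tree is then merged level by level. A cluster whose tag has depth $l\ge1$ therefore has $\rho^2\le2a_l^2$, and the height is $w_pa_1^2$.

*Different clouds.* Let $a_*=\max_pa_1(p)$, and give each entire cloud the radius $a_*$. Since $\log\gamma>0.05$, for large $Q$ the number $4a_*$ is less than every $a_Q(p)$ and every distance within $\Omega$.

We have $\sum_{i\le l}a_i^2=9a_l^2-8a_1^2$. Let $A$ and $B$ be clusters of the clouds of $p\ne q$, with tags of depths $l$ and $l'$, and put $a_0=0$. By (15), the squared distance between their tags is at least
$$\rho(A)^2+\rho(B)^2+6a_l(p)^2+6a_{l'}(q)^2-16a_*^2 .$$
If $l=Q$ or $l'=Q$, this gives (12). Otherwise the old coordinates add $|p-q|^2>16a_*^2$, and (12) holds again. So Lemma 10 applies. The separation of the new points follows from (15) and Lemma 12.

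*Moments.* Put the reserved vector and the lowest levels $\Lambda^{(\nu)}$, as many as fit, into the first new block. Each remaining level has $2^\nu\ge b/C$ and occupies at most $C2^\nu/b$ blocks of its own. For such a level, Cauchy–Schwarz gives $\mathbb E\|\Lambda^{(\nu)}\|^2\le CQ/b$.

The tags also receive their own blocks. A leaf tag has Euclidean norm between $r_p/\sqrt Q$ and $Cr_p/\sqrt Q$. Let $r_pY$ be the scaled label in the first block, and let $r_pY'$ be the rest of the scaled label plus the tag. Then
$$(\mathbb E\|Y'\|^2)^{1/2}\le\frac{C\log Q}{\sqrt b}+C\Big(\frac1Q+\frac{\log m}{bQ}+\frac1b\Big)^{1/2}\le C\sqrt\kappa .$$
Also $\mathbb E|Y+Y'|^2\le\beta^2+C/Q$. A small $\kappa$ and Fact 9 give (14). The bound on $|p'-p|$ follows from the triangle inequality. $\square$

**Step 5 - Steering.** Call a vector an *$R$-center* if it is zero or belongs to a fixed $\zeta R$-net of the ball of radius $R$ in the span of some two blocks. Balls and nets refer to the block norm, and the nets are those of Fact 8.

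Each point $p$ carries a power of two $R\ge1$ and an $R$-center $c$, with residual $v=p-c\ne0$. For constants $\theta,\eta,\eta'\in(0,1)$, define its potential by
$$F=\begin{cases}R^{2-\theta}\big(|v|^\theta+\eta\|v\|^\theta\big),&\|v\|\le R,\\[2pt]\eta'\|v\|^2,&\|v\|>R.\end{cases}$$
In both cases $F\ge\eta'|v|^2$. We show that the constants, including $\zeta$, can be chosen so that the potential $F'$ of a uniform point $p'$ of the cloud satisfies
$$\mathbb EF'\le(1-\kappa_1/4)F\tag{16}$$
for an absolute $\kappa_1\in(0,1)$.

*Case 1: $\|v\|\le R$.* Use the radial mode with $e_p=v/|v|$ and $r_p=\varepsilon|v|$, and keep $R$ and $c$. Then
$$|v'|^2=|v|^2(1+t),\qquad t=2\varepsilon X+\varepsilon^2(X^2+|Y+Y'|^2).$$
Fix $\theta$ and $\zeta_0>0$ with $(1-\theta)\alpha^2>\beta^2+\zeta_0^2$, and require $\zeta\le\zeta_0$. For $t\ge-1$,
$$(1+t)^{\theta/2}\le1+\tfrac\theta2t-\tfrac{\theta(2-\theta)}8t^2+|t|^3,$$
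because the fourth derivative of the left side is negative. By (14), for small absolute $\varepsilon$ and $\kappa_1$,
$$\mathbb E(1+t)^{\theta/2}\le1-\tfrac\theta2\varepsilon^2\big((1-\theta)\alpha^2-\beta^2-\zeta_0^2\big)+C\varepsilon^3\le1-\kappa_1 .$$
This also bounds $\mathbb E|1+\varepsilon X|^\theta$. Since $\|v'\|\le|1+\varepsilon X|\,\|v\|+|v|(|Y|+\|Y'\|)$, we obtain
$$\mathbb E|v'|^\theta\le(1-\kappa_1)|v|^\theta,\qquad\mathbb E\|v'\|^\theta\le(1-\kappa_1)\|v\|^\theta+C_3|v|^\theta,\qquad\mathbb E\|v'\|^2\le C_3\|v\|^2,$$
with an absolute $C_3\ge1$. Set $\eta=\kappa_1/(2C_3)$ and $\eta'=\kappa_1\eta/(4C_3)$. Bound $F'$ by the sum of its two defining expressions, and use $\eta\|v\|^2\le F$. This gives $\mathbb EF'\le(1-\kappa_1/2)F+\kappa_1F/4$, which is (16).

*Case 2: $\|v\|>R$.* Here $\|p\|\le2\|v\|$. Use the rounding mode with $r_p=T\|v\|$, where $T$ is a large constant. The old component of $p'$ is the end of a walk $z$ that starts at $p$. The rule lets us choose its $Q$ symmetric steps freely, subject to the length bound $\ell=r_p/\sqrt{NQ}$.

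Pair the nonzero blocks of the current $z$, leaving at most one unpaired. Order each pair $(i,i')$ so that $|z_i|\le|z_{i'}|$, and let
$$f=\sum_{(i,i')}|z_i|\Big(\frac{z_{i'}}{|z_{i'}|}-\frac{z_i}{|z_i|}\Big).$$
Take the step $\pm f\min\{1,\ell/|f|\}$. Stop moving when at most one block is nonzero. These steps preserve $\|z\|$ and never create a nonzero block.

A step of length $\ell$ increases $\mathbb E|z|^2$ by $\ell^2$. So the expected number of such steps is at most $\|p\|^2/\ell^2\le4NQ/T^2$. A shorter step empties one block of every pair with probability $1/2$. So the expected number of shorter steps is at most $2\lceil\log_2d\rceil$, where $d$ is the dimension. Assume that
$$2\lceil\log_2d\rceil\le NQ/T^2.\tag{17}$$
From any state, the expected time to stop is then at most $5NQ/T^2$. Apply Markov's inequality to consecutive batches of $\lceil10NQ/T^2\rceil$ steps. The event $E$ that the walk has not stopped after $Q$ steps has probability at most $2^{1-T^2/(20N)}$.

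The vector $p^\circ=z\mathbf 1_{E^c}+r_p(Xe_p+Y)$ is supported on one old block and the first new block. Let $R'$ be the least power of two that is at least $\max\{\|p^\circ\|,\|v\|\}$. Let $c'$ be an $R'$-center on these two blocks within $\zeta R'$ of $p^\circ$. Then $\|v'\|\le\zeta R'+\|p\|\mathbf 1_E+r_p\|Y'\|$, so
$$\mathbb ER'^2\le CT^2\|v\|^2,\qquad\mathbb E\|v'\|^2\le C\big(\zeta^2T^2+2^{-T^2/(20N)}\big)\|v\|^2 .$$
By Hölder's inequality,
$$\mathbb EF'\le2(\mathbb ER'^2)^{1-\theta/2}(\mathbb E\|v'\|^2)^{\theta/2}+\eta'\,\mathbb E\|v'\|^2 .$$
Choose first $T$ large and then $\zeta$ small. The right side becomes at most $\eta'\|v\|^2/2=F/2$, which proves (16).

In both cases the new center vanishes on the blocks of $Y'$. Hence
$$|v'|\ge r_p/\sqrt Q\ge\varepsilon|v|/\sqrt Q.\tag{18}$$

**Step 6 - Choice of parameters.** The constants $\zeta$ and $\kappa$ are now fixed. Put
$$b=\Big\lfloor\frac{\log k}{4\log(3/\zeta)}\Big\rfloor,\qquad b'=\Big\lfloor\frac{\kappa b}{4\log(2M)}\Big\rfloor,\qquad J=hb',\qquad Q_i=\lceil\log^3k\rceil\,2^{\lfloor i/b'\rfloor}.$$
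Start from $k+1$ equally spaced points from $1/2$ to $1$ on a coordinate axis, with total weight one. Give each of them $R=1$ and $c=0$, so that $F\le2$. Perform rounds $i=0,\dots,J-1$, with $Q=Q_i$ in round $i$.

We check the hypotheses by induction, for small $c_0$ and large $k$.

- Since $h\le c_0\sqrt{\log k}$, we have $\log^2Q_i\le\kappa b$.
- The logarithm of the number of points after round $i$ is at most $\log(k+1)+2b'Q_i\log(2M)\le\kappa bQ_i$. In particular, the final set has $\log n\le2^h\log^4k$.
- The dimension stays below $\exp(C\sqrt{\log k})$, so (17) holds.
- In one round, $\max\{R,\|v\|\}$ grows by a factor at most $\exp(C\sqrt{\log k})$. By (18), $|v|$ shrinks by at most such a factor.

Since $J\le C\log^{3/2}k$, the last item shows that all scales and all values of $R$ lie between $\exp(-C\log^2k)$ and $\exp(C\log^2k)$. The separations are also at least $\exp(-C\log^2k)$. As $Q_i\ge\log^3k$, Lemma 13 applies in every round.

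There are $O(\log^2k)$ values of $R$ and $\exp(O(\sqrt{\log k}))$ pairs of blocks. Each net has at most $(3/\zeta)^{2b}\le\sqrt k$ points. So at most $k$ centers are used, and (16) gives
$$\mathrm{OPT}\le\mathbb E|v|^2\le\frac2{\eta'}(1-\kappa_1/4)^J .$$

On the other hand, every run undoes all $J$ rounds and arrives at the initial $k+1$ points. It must then merge two of them, so
$$W_k\ge\frac1{2(k+1)}\cdot\frac1{4k^2}.$$
Since $J\ge h(\log k)/C$, we conclude that $W_k\ge k^{c_0h-4}\,\mathrm{OPT}$ for small $c_0$ and large $k$. $\square$
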